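# A trimmed second-moment bound is tight to a factor of two for testing uniformity against any class of alternatives

Claude

*Autonomous unpublished manuscript*

***Abstract*— How many samples are needed to tell the uniform distribution on m bins from a given class of alternatives? The usual lower bound draws two alternatives at random and averages a function of the coincidences between them. With sparse data and unbounded likelihood ratios, this second-moment bound can be exponentially too weak. We show that one repair always suffices: condition on the draws that come from the part of the alternative lying above the null. For every class on a finite alphabet, with Poisson sample size, if all such "trimmed" second moments diverge at N samples, then a consistent test exists with cN samples for any c > 2. The constant 2 cannot be lowered. When an unknown member of a set family is instead added to a random set, no trimming is needed: the ordinary second moment, with the best prior, locates the detection threshold within a factor of two in the odds of the noise. This gives a formula, correct up to an absolute constant in the odds, for the threshold at which a planted copy of any given graph is lost in a random graph.**

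***Index Terms*— Hypothesis testing, minimax, second moment method, reverse hypercontractivity, planted subgraphs.**

## Introduction

Let $u$ be the uniform distribution on $m$ bins and let $\mathcal A$ be any nonempty set of distributions on these bins. We wish to test

$$H_0: p=u \qquad\text{against}\qquad H_A: p\in\mathcal A .$$

Our general bounds use only $u_i>0$, so they hold for other nulls as well. The sample size is Poisson with mean $N$. The bin counts $Y_i$ are then independent Poisson variables with means $Np_i$, which we write as $Y\sim \mathrm{Poi}(Np)$. Let $R(N)$ be the infimum, over all tests, of the size plus the worst-case probability of a miss. Along a sequence of problems, consistent testing means $R\to0$.

(A technical note: if $R_n$ is the risk with exactly $n$ samples, simulation gives $R(N)\le R_n+P(\mathrm{Poi}(N)<n)$ and $R_n\le R(N)+P(\mathrm{Poi}(N)>n)$. So our asymptotic statements transfer to fixed sample sizes that tend to infinity.)

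Paninski (2008) found the rate $\sqrt m/\epsilon^2$ in the sparse regime for the class $\|p-u\|_1>\epsilon$. The lower bound there is an instance of the second moment method (Ingster and Suslina, 2003). If $p,p'$ are independent draws from a prior on $\mathcal A$, the likelihood ratio of the mixture has second moment

$$E\exp\Big(N\sum_i \frac{(p_i-u_i)(p'_i-u_i)}{u_i}\Big). \tag{1}$$

For uniform $u$, the sum is the relative excess in the chance that a sample from $p$ coincides with a sample from $p'$. While (1) stays bounded, no test is consistent. Paninski exhibited a prior for which this bound meets a coincidence-based test, and later work has matched priors with tests one class at a time. Can this always be done?

With (1) it cannot. Take the $m$ alternatives

$$p^{(j)}=(1-\eta)u+\eta 1_j, \tag{2}$$

where $1_j$ is the unit mass at $j$, and let $\eta=m^{-1/2}$. For every prior, (1) is at least $m^{-1}e^{N\eta^2(m-1)}$, which diverges at $N=2\log m$. Yet $R(N)\ge e^{-N\eta}$, so order $\sqrt m$ samples are necessary. The second moment is dominated by draws that almost never occur.

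We therefore let the prior condition on such draws. Fix $B\ge1$ and split each alternative into a light part and an excess,

$$\ell_i=\min(p_i,Bu_i),\qquad e_i=p_i-\ell_i .$$

Then $Y=X+Z$, with independent $X\sim\mathrm{Poi}(N\ell)$ and $Z\sim \mathrm{Poi}(Ne)$. The excess draws $Z$ make up, on average, at most a fraction $\|p-u\|_1/2$ of the sample.

For $0<\delta\le1$, a *$\delta$-trimmed prior at size $N$* is the law of a pair $(p,Z)$ in which $p$ takes finitely many values in $\mathcal A$, and the law of $Z$ given $p$ is at most $\delta^{-1}\mathrm{Poi}(Ne)$. For example, $Z$ may be conditioned on an event of probability at least $\delta$. The light counts $X$ are never conditioned. Let $L$ be the likelihood ratio of the resulting $X+Z$ with respect to $\mathrm{Poi}(Nu)$, and put

$$V_{B,\delta}(N)=\inf E_uL^2,$$

where the infimum is over all $\delta$-trimmed priors.

This is again an average over two independent copies. With $0^0=1$,

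$$E_uL^2=E\left[e^{N\sum_i(\ell_i-u_i)(\ell_i'-u_i)/u_i}\prod_i\sum_{j\ge0}\binom{Z_i}{j}\binom{Z_i'}{j}\frac{j!}{(Nu_i)^j}\Big(\frac{\ell_i'}{u_i}\Big)^{Z_i-j}\Big(\frac{\ell_i}{u_i}\Big)^{Z_i'-j}\right]. \tag{3}$$

Here $j$ counts coincidences between the two excess samples. To check (3), note that the likelihood ratio of $z+\mathrm{Poi}(\lambda x)$ to $\mathrm{Poi}(\lambda)$ is $(y)_z\lambda^{-z}x^{y-z}e^{-\lambda(x-1)}$, where $(y)_z$ is the falling factorial. Then use $(y)_z(y)_{z'}=\sum_j\binom zj\binom{z'}j j!\,(y)_{z+z'-j}$ and $E[(Y)_k t^{Y-k}]=\lambda^ke^{\lambda(t-1)}$.

Our main result is that this quantity determines the sample size for every class. For $B=1$ and any $c>2$, Theorems 4 and 5 give

$$R(N)\ge\frac{\delta}{1+V_{1,\delta}(N)},\qquad R(cN)\le\delta+2\,V_{1,\delta}(N)^{-(1-2/c)} .$$

No bound on $p/u$, symmetry, or convexity is assumed. A larger $B$ means less conditioning, at a cost linear in $B$.

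If the extra points form a fixed set, there is nothing to trim. Theorem 8 shows that the plain second moment then locates the detection threshold within a factor of two in the odds of the noise, for every family of sets. Corollary 9 turns this into an explicit formula. It resembles the fractional Kahn–Kalai theorem (Frankston et al., 2021), but has no logarithmic gap.

The result has limits. The null is simple, and our tests need not be efficiently computable. If the alternatives are nearly singular to $u$, then nearly all draws are excess draws, and $V_{B,\delta}$ is no easier to evaluate than $R$. Some such difficulty is inherent: Theorem 11 shows that the threshold of any increasing property can be encoded in a uniformity testing problem.

The minimax risk is classically expressed through an $L_1$ distance between convex hulls of $N$-sample laws (Le Cam, 1986; Larsson et al., 2026). Explicit rates are known for $L_1$ alternatives (Valiant and Valiant, 2017; Diakonikolas et al., 2018), and a single test is optimal up to polylogarithmic factors against the relabelings of any one alternative (Blanc et al., 2025). For Gaussian mean shifts, general classes were studied by Addario-Berry et al. (2010) and Abdalla et al. (2026). The closest result that we know (arXiv:2612.47594, Corollary 3) answers a question of the latter authors: the optimized second moment gives the Gaussian detection radius up to a constant. Example (2) shows that the corresponding statement is false for sparse counts.

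Conditioned second moments are a standard tool in particular models (Verzelen and Arias-Castro, 2015; Banks et al., 2018), usually with an event that depends on all the data. Elimelech and Huleihel (2025) characterize the detectability of an arbitrary planted graph in dense noise, and give bounds in sparse noise that match for many graphs. A factor of two between the second-moment threshold and the true one is familiar from Gaussian multiplicative chaos (see Shamov, 2016).

Our proofs combine two known ideas. One is the equilibrium measure of potential theory, as in Lyons (1992). The other is reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Liu et al. (2020) used to prove converse theorems in information theory.

## Upper bound

Paninski's test rests on three estimates: the shift in the mean, the variance under $H_0$, and the variance under $H_A$. If $V_{B,\delta}$ is large, a Hilbert space projection supplies a statistic with the first two. The third is unavailable for a general class, since a large mean may come from rare events. We avoid it by squaring the statistic and averaging over random perturbations of the data. The average turns out to be large with high probability.

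Write $a\circ y$ for the counts obtained from $y$ by keeping each sample independently with probability $a$. Throughout, fix $c>2$ and set

$$r=\frac c2-1,\qquad a=\frac3{c+2},\qquad b=2a(1-a). \tag{4}$$

**Lemma 1.** *For all $s\ge0$,*

$$g(s)\equiv\frac{1-(1-a+as^2)^{-r}}{r}+b(s^2-1)-2(a+b)(s-1)\ge0 .$$

*Proof:* Put $\beta=2(1-a)$, so that $b=a\beta$ and $2a(1+r)=1+\beta$. We have $g(1)=0$ and

$$g'(s)/2a=s(1-a+as^2)^{-1-r}-(1+\beta-\beta s).$$

This is positive for $s\ge1+1/\beta$. For $0<s<1+1/\beta$ it has the sign of

$$k(s)=\log s-(1+r)\log(1-a+as^2)-\log(1+\beta-\beta s).$$

Now $k(1)=0$, and

$$\frac{k'(s)}{1+\beta}=\frac1{s(1+\beta-\beta s)}-\frac{s}{1-a+as^2}=\frac{(1-a)(s-1)^2(2s+1)}{s(1+\beta-\beta s)(1-a+as^2)}\ge0 .$$

So $g$ is minimized at $s=1$. □

The next lemma is a reverse hypercontractive inequality. We prove it directly because we need the particular constants (4).

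**Lemma 2.** *Let $X\sim\mathrm{Poi}(\alpha)$ and $W\sim\mathrm{Poi}(\omega)$ be independent count vectors with $\omega_i\ge b\alpha_i$ for all $i$, and let $X'=a\circ X+W$. For every $f\ge0$,*

$$E\Big[E\big(f(X')^2\mid X\big)^{-r}\Big]\le\big(Ef(X')\big)^{-2r}.$$

*Proof:* We may assume that $f$ is bounded above and away from zero. The general case follows by considering $\min(f,n)+\xi$, letting $\xi\downarrow0$, and then letting $n\uparrow\infty$.

For $t\in[0,1]$ let $X_t\sim\mathrm{Poi}(t\alpha)$, $W_t\sim\mathrm{Poi}(t\omega)$ and $U_t\sim\mathrm{Poi}((1-t)(a\alpha+\omega))$. Define

$$f_t(y)=Ef(y+U_t),\qquad G_t(x)=E\big[f_t(a\circ x+W_t)^2\big],\qquad\Psi(t)=E\big[G_t(X_t)^{-r}\big].$$

The claim is $\Psi(1)\le\Psi(0)$. We differentiate using the identity

$$\frac{d}{dt}E\phi(X_t)=\sum_i\alpha_iE[\phi(X_t+1_i)-\phi(X_t)]$$

for bounded $\phi$, and its analogues for $W_t$ and $U_t$.

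Fix $t$ and $x$. Abbreviate $F=f_t(a\circ x+W_t)$, $F_i=f_t(a\circ x+W_t+1_i)$ and $G=G_t(x)=EF^2$, and define $s_i>0$ by $s_i^2=EF_i^2/G$. Then

$$G_t(x+1_i)=(1-a+as_i^2)\,G .$$

By Cauchy–Schwarz, $E(FF_i)\le s_iG$, and so

$$\begin{aligned}\partial_tG_t(x)&=\sum_iE\big[\omega_i(F_i^2-F^2)-2(a\alpha_i+\omega_i)F(F_i-F)\big]\\&\ge G\sum_i\big[\omega_i(s_i^2-1)-2(a\alpha_i+\omega_i)(s_i-1)\big].\end{aligned}$$

Evaluating these at $x=X_t$ gives

$$\begin{aligned}\Psi'(t)&=E\Big[-rG^{-r-1}\partial_tG_t+\sum_i\alpha_i\big(G_t(X_t+1_i)^{-r}-G^{-r}\big)\Big]\\&\le-r\,E\Big[G^{-r}\sum_i\big(\alpha_i\,g(s_i)+(\omega_i-b\alpha_i)(s_i-1)^2\big)\Big].\end{aligned}$$

By Lemma 1 this is at most zero. □

Next we show that, for second moments, adding null samples has the same effect as discarding data.

**Lemma 3.** *Suppose the law of $Y$ is at most a constant times a finite mixture of product Poisson laws. Let $\lambda_i>0$, $0<\tau\le1$ and $\gamma\ge0$, and let $Y'$ be the sum of $\tau\circ Y$ and an independent $\mathrm{Poi}(\gamma\lambda)$ vector. The second moment of the likelihood ratio of $Y'$ with respect to $\mathrm{Poi}((\tau+\gamma)\lambda)$ depends on $(\tau,\gamma)$ only through $\tau^2/(\tau+\gamma)$.*

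*Proof:* In multi-index notation, the Charlier polynomials are defined by

$$\prod_i(1+w_i)^{y_i}e^{-\lambda_iw_i}=\sum_kC_k(y)w^k .$$

They form an orthogonal basis of $L_2(\mathrm{Poi}(\lambda))$, with $\|C_k\|^2=\lambda^k/k!$. Let $\Phi(w)=\sum_k\phi_kw^k$ be the expectation of the left side at $y=Y$; this is an entire function. The same function for $Y'$, with $(\tau+\gamma)\lambda$ in place of $\lambda$, equals $\Phi(\tau w)$. The likelihood ratio is square integrable by our assumption, and Parseval's identity gives its second moment as

$$\sum_k\frac{\phi_k^2\,k!}{\lambda^k}\Big(\frac{\tau^2}{\tau+\gamma}\Big)^{|k|}.\qquad\square$$

We can now construct the test.

**Theorem 4.** *For every class $\mathcal A$ and all $N>0$, $B\ge1$, $0<\delta\le1$ and $c>2$,*

$$R(CN)\le\delta+2\,V_{B,\delta}(N)^{-(1-2/c)},\qquad\text{where } C=c+\tfrac23(c-1)(B-1).$$

*Proof:* Let $M=CN$, and note from (4) that $C=(a+bB)/a^2$. Given data $Y$ of mean size $M$, consider the perturbed data

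$$Y'=a\circ Y+W,\qquad W\sim\mathrm{Poi}(bBMu).$$

Under $H_0$, the law of $Y'$ is $Q'=\mathrm{Poi}((a+bB)Mu)$.

1) For a $\delta$-trimmed prior $\nu$ at size $M$, let $L_\nu\in L_2(Q')$ be the likelihood ratio of $Y'$. By Lemma 3, $\|L_\nu\|^2$ equals the second moment for the thinned data $C^{-1}\circ Y$. The pair $(p,C^{-1}\circ Z)$ is a $\delta$-trimmed prior at size $N$. Hence $\|L_\nu\|^2\ge V_{B,\delta}(N)$.

2) The functions $L_\nu$ form a convex set. Let $h\ge0$ be the element of least norm in its closure, and put $v=\|h\|^2\ge V_{B,\delta}(N)$. The projection property gives

$$E_\nu h(Y')=\langle h,L_\nu\rangle\ge v\quad\text{for every }\nu. \tag{5}$$

3) Fix $p\in\mathcal A$, with $Z\sim\mathrm{Poi}(Me)$. Call $z$ good if $E_p(h(Y')\mid Z=z)\ge v$. Then $Z$ is good with probability more than $1-\delta$. Otherwise, conditioning on $Z$ not being good would give a $\delta$-trimmed prior that violates (5).

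4) Our statistic is

$$T(y)=v^{-1}E\big[h(a\circ y+W)^2\big],$$

and we reject $H_0$ if $T(Y)\ge t\equiv v^{r/(1+r)}$. Since $E_uT=1$, the size is at most $1/t$.

5) Let $z$ be good for $p$, and set $f(x)=v^{-1/2}Eh(x+a\circ z)$. With $X\sim\mathrm{Poi}(M\ell)$ and $X'=a\circ X+W$, we have $Ef(X')\ge\sqrt v$. Jensen's inequality gives $T(X+z)\ge E(f(X')^2\mid X)$. Because $\ell\le Bu$, Lemma 2 applies, and

$$E_p\big(T^{-r}\mid Z=z\big)\le v^{-r}.$$

By Markov's inequality, $P_p(T<t\mid Z=z)\le(t/v)^r=1/t$.

The size and the probability of a miss therefore sum to at most $\delta+2/t$. Finally, $r/(1+r)=1-2/c$. □

## Lower bound

The converse is the usual second-moment argument.

**Theorem 5.** *For every class $\mathcal A$ and all $N>0$, $B\ge1$ and $0<\delta\le1$,*

$$R(N)\ge\frac{\delta}{1+V_{B,\delta}(N)} .$$

*Proof:* Let a law $P$ have likelihood ratio $L$ with respect to a law $Q$. For any test of $Q$ against $P$, the two errors sum to at least

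$$E_Q\min(1,L)\ge E_P\frac1{1+L}\ge\frac1{1+E_QL^2}, \tag{6}$$

where the last step is Jensen's inequality. Take $P$ to be the law of $X+Z$ under a $\delta$-trimmed prior. Then $\delta P$ is at most a mixture of the laws $\mathrm{Poi}(Np)$, $p\in\mathcal A$. So the worst-case probability of a miss is at least $\delta$ times its probability under $P$. □

Consider any sequence of problems. If $V_{1,\delta}(N)$ stays bounded along a subsequence for some fixed $\delta$, then no test is consistent with $N$ samples. In every other case, $cN$ samples suffice for each $c>2$.

For a nonasymptotic version, define

$$N^*(\delta)=\inf\{N:R(N)\le\delta\},\qquad N_B(\delta)=\inf\{N:V_{B,\delta}(N)\ge1/\delta\}.$$

**Corollary 6.** *For every class $\mathcal A$, every $B\ge1$ and every $0<\delta\le10^{-3}$,*

$$N_B(\delta)/7\le N^*(\delta)\le38(B+1)\,N_B(\delta).$$

*Proof:* A majority vote among $k$ independent tests of risk at most $\rho$ has risk at most $2(4\rho)^{k/2}$.

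If $V_{B,\delta}(N)\ge1/\delta$, then Theorem 4 with $c=4$ gives a test of risk at most $3\sqrt\delta$ at size $2(B+1)N$. Nineteen repetitions reduce the risk to at most $\delta$.

If $R(N)\le\delta$, then seven repetitions of a test of risk at most $2\delta$ give $R(7N)<\delta^2/2$. Theorem 5 then forces $V_{B,\delta}(7N)>1/\delta$. □

If every alternative satisfies $p\le Bu$, then $Z=0$, and $V_{B,\delta}$ is the infimum of (1) over priors, whatever the value of $\delta$.

## An alternate model: planted sets

Now suppose that we observe only which bins are occupied. Under $H_0$ the occupied set is a random set $X$ of density $q\in(0,1)$: each bin is included independently with probability $q$. Under $H_A$ we observe $X\cup S$, where $S$ is an unknown member of a given nonempty family $\mathcal F$. Let $R_{\mathcal F}(q)$ be the minimax risk.

The likelihood ratio of $S$ is $q^{-|S|}1(S\subseteq y)$, so the smallest second moment is

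$$V_{\mathcal F}(q)=\min_\mu E\,q^{-|S\cap S'|},$$

where $S,S'$ are independent draws from a prior $\mu$ on $\mathcal F$. Define $q_c$ by multiplying the odds by $c$:

$$\frac{q_c}{1-q_c}=c\,\frac q{1-q}.$$

Here all likelihood ratios are increasing functions of the observed set, so we perturb the data only by adding points. For $c>2$ keep $r=c/2-1$, and put $d=c-1$. Let $W$ be an independent random set of density $w=dq/(1+dq)$. Then $X\cup W$ has density $q_c=cq/(1+dq)$.

**Lemma 7.** *For every increasing $f\ge0$,*

$$E\Big[E\big(f(X\cup W)^2\mid X\big)^{-r}\Big]\le\big(Ef(X\cup W)\big)^{-2r}.$$

*Proof:* By approximation we may take $f>0$. Consider first a single bin, with $f(0)=1$ and $f(1)=s\ge1$. Put $A=1-w+ws^2$. We must show that

$$\Phi(s)=-\frac1r\log\big(qs^{-2r}+(1-q)A^{-r}\big)-2\log(1-q_c+q_cs)\ge0 .$$

Clearly $\Phi(1)=0$. With $y=(A/s^2)^r$,

$$\frac{\Phi'(s)}{2q}=\frac{y/s+(1-q)ds/(1+dqs^2)}{qy+1-q}-\frac{c}{1-q+cqs}.$$

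Clearing the positive denominators shows that $\Phi'(s)$ has the sign of

$$(1+dq)A^{1+r}s^{-d}+d(1-q)s-c. \tag{7}$$

The inequality of arithmetic and geometric means gives $A\ge s^{2w}$, and hence $A^{1+r}s^{-d}\ge s^{-d(1-q)/(1+dq)}$. The weights $1+dq$ and $d(1-q)$ sum to $c$, so a second use of that inequality shows that (7) is nonnegative.

For $m$ bins, let $f_j$ be the average of $f$ over bins $j+1,\dots,m$ at density $q_c$. For $x\subseteq\{1,\dots,j\}$ put

$$G_j(x)=E\big[f_j\big(x\cup(W\cap\{1,\dots,j\})\big)^2\big].$$

Fix $X$ on the first $j-1$ bins. Let $g_0\le g_1$ be the $L_2$ norms of $f_j$, over $W$ on those bins, when bin $j$ is held empty and occupied respectively. Then $G_j=g_1^2$ if $j\in X$, and $G_j=(1-w)g_0^2+wg_1^2$ otherwise. The triangle inequality gives $G_{j-1}^{1/2}\le(1-q_c)g_0+q_cg_1$.

The single-bin case now yields $EG_j^{-r}\le EG_{j-1}^{-r}$. Comparing $j=m$ with $j=0$ completes the proof. □

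**Theorem 8.** *For every family $\mathcal F$, every $q\in(0,1)$ and every $c>2$,*

$$\frac1{1+V_{\mathcal F}(q)}\le R_{\mathcal F}(q)\le2\,V_{\mathcal F}(q_c)^{-(1-2/c)} .$$

*Proof:* The lower bound is (6). For the upper bound, let $\mu$ attain $v=V_{\mathcal F}(q_c)$, and let

$$h(y)=\sum_S\mu(S)\,q_c^{-|S|}1(S\subseteq y).$$

This is the mixture likelihood ratio of least norm at density $q_c$. As in (5), $Eh(X\cup W\cup S)\ge v$ for every $S\in\mathcal F$. Use the statistic

$$T(y)=v^{-1}E\big[h(y\cup W)^2\big]=v^{-1}\sum_{S,S'}\mu(S)\mu(S')\,q_c^{-|S|-|S'|}\,w^{|(S\cup S')\setminus y|}.$$

It has mean one under $H_0$. Lemma 7, applied to the increasing function $f(y)=v^{-1/2}h(y\cup S)$, gives $E[T(X\cup S)^{-r}]\le v^{-r}$. Rejecting when $T\ge v^{r/(1+r)}$ makes each error at most $v^{-r/(1+r)}$. □

To make the threshold explicit, write $\mu(A)$ for the probability that $A\subseteq S$ when $S\sim\mu$, and define

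$$\sigma(\mathcal F)=\min_\mu\ \max_{k\ge1}\Big(\sum_{|A|=k}\mu(A)^2\Big)^{1/k}.$$

**Corollary 9.** *Let $\rho=\sigma(\mathcal F)(1-q)/q$. Then $R_{\mathcal F}(q)\le4/\sqrt\rho$. If $\rho\le3/4$, then also $R_{\mathcal F}(q)\ge1-\sqrt\rho$.*

*If the bins are the edges of $K_n$ and $\mathcal F$ consists of the copies of a graph $H$, then*

$$\sigma(\mathcal F)=\max_{k\ge1}\Big(\sum_{F}\frac{n_F(H)^2}{n_F(K_n)}\Big)^{1/k}.$$

*Here $F$ ranges over isomorphism types with $k$ edges and no isolated vertices, and $n_F$ counts copies of $F$.*

*Proof:* With $\theta=(1-q)/q$, the binomial expansion gives

$$E\,q^{-|S\cap S'|}=\sum_{k\ge0}\theta^k\sum_{|A|=k}\mu(A)^2 .$$

Passing from $q$ to $q_4$ divides $\theta$ by 4. So for $\rho\ge4$, every prior has a term of size at least $\rho/4$ at density $q_4$. Theorem 8 then gives the first bound, which is trivial for smaller $\rho$.

If $\rho\le3/4$, then $V_{\mathcal F}(q)-1\le\rho/(1-\rho)\le4\rho$. The second bound follows from $R_{\mathcal F}\ge1-\frac12E|L-1|\ge1-\frac12\sqrt{V_{\mathcal F}-1}$.

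For graphs, each sum $\sum_{|A|=k}\mu(A)^2$ is convex in $\mu$ and invariant under relabeling the vertices. It is therefore minimized by the uniform prior. For that prior, $\mu(A)=n_F(H)/n_F(K_n)$ when $A$ has type $F$. □

So detection succeeds when $q/(1-q)\ll\sigma$ and fails when $q/(1-q)\gg\sigma$. For comparison, the density at which $X$ typically *contains* a member of $\mathcal F$ is given by $\min_\mu\max_{A\neq\emptyset}\mu(A)^{1/|A|}$ only up to a logarithmic factor, which in general cannot be removed (Frankston et al., 2021).

## Sharpness

**Theorem 10.** *Let $1\le c<2$.*

*(a) There is a sequence of uniformity testing problems with $V_{1,\delta}(N/c)\to\infty$ for every fixed $\delta$, and $\liminf R(N)\ge1/2$.*

*(b) For each $q\in(0,1)$ there is a sequence of families with $V_{\mathcal F}(q_c)\to\infty$ and $\liminf R_{\mathcal F}(q)\ge1/2$.*

*Proof:* In both parts the likelihood ratio of the uniform prior is a symmetric average $L=J^{-1}\sum_{j\le J}L_j$. Suppose that, under the first component, $L_1/J\to0$ in probability and $EL_j\le1$ for $j\ne1$. Then Jensen's inequality and the first bound in (6) show that the risk is at least $1/2-o(1)$.

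(a) Use the class (2), so that $J=m$. Take $\eta=\epsilon/m$ and $N=\gamma\epsilon^{-2}m\log m$, where $c<\gamma<2$ and $\epsilon>0$ is small and fixed. Under $p^{(1)}$ we have $EL_j=e^{-N\eta^2}\le1$ for $j\neq1$. Also, $\log L_1$ has mean at most $(\gamma/2+o(1))\log m$ and variance $O(\log m)$. This proves the claim about $R$.

At size $N/c$, put $\lambda=N/(cm)$ and

$$F=\sum_i\big[(1+\epsilon)^{Y_i}e^{-\epsilon\lambda}-1\big].$$

Then $E_uF^2\le m^{1+\gamma/c}$. Under $p^{(j)}$ the excess sits in bin $j$, and

$$E\big(F\mid p^{(j)},Z\big)\ge(1+\epsilon)^{Z_j}-1-\epsilon^2\lambda .$$

Before trimming, $Z_j$ is Poisson with mean $\epsilon\lambda(1-1/m)\to\infty$. So $Z_j\ge(1-\epsilon)\epsilon\lambda$ with probability $1-o(1)$, uniformly over $\delta$-trimmed priors. It follows that $EF\ge(1-o(1))m^{(1-\epsilon)^2\gamma/c}$. By Cauchy–Schwarz,

$$V_{1,\delta}(N/c)\ge(1-o(1))\,m^{(2(1-\epsilon)^2-1)\gamma/c-1},$$

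which diverges if $\epsilon$ is small enough.

(b) Take $J$ disjoint blocks, each made of $k$ rows of $n$ bins. A member of $\mathcal F$ chooses one block and one bin from each of its rows. By symmetry and convexity the uniform prior minimizes the second moment. With $\theta=(1-q)/q$, this gives

$$V_{\mathcal F}(q_c)\ge J^{-1}\big(1+\theta/(cn)\big)^k .$$

Under $H_0$, the likelihood ratio $L_j$ of block $j$ is a product of $k$ independent copies of $\xi=\mathrm{Bin}(n,q)/(nq)$. When block 1 is planted, $EL_j=1$ for $j\ne1$, and $k^{-1}\log L_1\to D_n\equiv E(\xi\log\xi)$ in probability as $k\to\infty$.

Since $\xi$ has mean 1 and variance $\theta/n$, Taylor expansion gives $D_n\sim\theta/(2n)$. So we may fix $n$ and $\gamma$ with $D_n<\gamma<\log(1+\theta/(cn))$. Now take $J=\lceil e^{\gamma k}\rceil$ and let $k\to\infty$. □

Finally, we explain why events that depend on the excess draws enter the general formula. Let $D_t$ be the set of values seen in a Poisson number, with mean $t$, of uniform draws from $\{1,\dots,n\}$.

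**Theorem 11.** *Let $\mathcal U$ be a nonempty increasing family of nonempty subsets of $\{1,\dots,n\}$. Let $0<\eta\le1$, $\xi>0$ and $N_0<\infty$. There is a class of alternatives, each within $L_1$ distance $2\eta$ of the uniform distribution on some finite alphabet, such that*

$$\big|R(N)-P(D_{\eta N}\notin\mathcal U)\big|\le\xi\qquad\text{for all }N\le N_0 .$$

*Proof:* We adapt the secret-sharing schemes for general access structures that originate with Ito et al. (1987). Let $\Lambda=\{1,\dots,n\}\times\{1,\dots,J\}$ be a set of labels. Let $\mathcal M$ consist of the subsets of $\Lambda$ whose projection on the first coordinate lies in $\mathcal U$. The bins are the pairs $(v,z)$ with $v\in\Lambda$ and $z\in\mathbb Z_K^{\mathcal M}$.

A *table* is a choice of $s_v\in\mathbb Z_K^{\mathcal M}$ for each label, such that $\sum_{v\in A}s_v(A)=0$ for every $A\in\mathcal M$. Each table defines an alternative $(1-\eta)u+\eta u_s$, where $u_s$ is uniform on the bins $(v,s_v)$. Call the draws from $u_s$ special.

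Reject $H_0$ if, for some $A\in\mathcal M$, the sample contains points $(v,z_v)$, $v\in A$, with $\sum_{v\in A}z_v(A)=0$. The size of this test is at most

$$K^{-1}\sum_{A\subseteq\Lambda}(N/|\Lambda|)^{|A|}\le e^N/K .$$

It rejects whenever the labels of the special draws form a member of $\mathcal M$. Hence $R(N)\le P(D_{\eta N}\notin\mathcal U)+e^N/K$.

Conversely, choose the table uniformly at random. Suppose that the special labels are distinct and do not form a member of $\mathcal M$. Since $\mathcal M$ is increasing, every constraint then involves an unobserved label. So the observed vectors $s_v$ are independent and uniform, as they would be if the special draws came from $u$. The two hypotheses can be coupled to agree on this event, and therefore

$$R(N)\ge P(D_{\eta N}\notin\mathcal U)-(\eta N)^2/(2nJ).$$

Taking $J$ and $K$ large completes the proof. □

Any characterization of the sample size for all classes, up to a constant factor, must therefore locate the threshold of every increasing property to the same accuracy. Theorems 4 and 5 show that conditioning on the excess draws, followed by the two-copy calculation (3), is enough.

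## References

Abdalla, P., Paouris, G., and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, 38:3063–3092.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64:4872–4894.

Blanc, G., Canonne, C., and Waingarten, E. (2025). Instance-optimal uniformity testing and tracking. arXiv:2508.02637.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234.

Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.

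Elimelech, D. and Huleihel, W. (2025). Detecting arbitrary planted subgraphs in random graphs. *COLT*.

Frankston, K., Kahn, J., Narayanan, B., and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Ito, M., Saito, A., and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*, pages 99–102.

Larsson, M., Ruf, J., and Ramdas, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

Liu, J., van Handel, R., and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2:103–163.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability*, 20:2043–2088.

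Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755.

Shamov, A. (2016). On Gaussian multiplicative chaos. *Journal of Functional Analysis*, 270:3224–3261.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46:429–455.

Verzelen, N. and Arias-Castro, E. (2015). Community detection in sparse random networks. *Annals of Applied Probability*, 25:3465–3510.
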